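# Pessimistic Density Estimation: Learnability and Sharp Rates under Reverse KL Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Reverse Kullback–Leibler (KL) divergence charges a model for generating what the data distribution would not. It is widely used, yet the minimax theory of density estimation says little about it unless density ratios are bounded. We determine exactly which classes can be learned from i.i.d. samples under this loss: those that are learnable in Hellinger distance and in which geometric means of nearby members keep almost all of their mass. We then obtain fast rates by importing a pessimism argument from offline KL-regularized bandits. Mixtures of $M$ known densities have worst-case sample complexity $M^2/\epsilon$, up to a factor $\log M$, against $M/\epsilon$ for forward KL. For Hölder densities that may vanish, the minimax rate is $(\log n/n)^{\beta/(\beta+d)}$. Unrestricted mixtures of $k$ Gaussians in $\mathbb R^d$, which cannot be learned in forward KL, can be learned in reverse KL from $\tilde O(k^3d^2/\epsilon)$ samples. This is near-optimal in $d$ and $\epsilon$.

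## 1 Introduction

A generative model can fail by missing part of the data distribution, or by producing outputs that the data distribution almost never produces. Forward KL divergence is sensitive to the first failure. The second is measured by the *reverse KL divergence* of an estimate $\hat q$ from the truth $p$,

$$\mathsf{KL}(\hat q\,\|\,p)=\mathbb E_{x\sim\hat q}\Big[\log\frac{\hat q(x)}{p(x)}\Big].\tag{1}$$

This is the objective of variational inference and of many distillation methods. Up to scaling, it is also the sub-optimality in KL-regularized policy learning. It is hard to control from samples because the data come from $p$, while the expectation in (1) is over $\hat q$.

Density estimation has a general theory for Hellinger distance and forward KL (Le Cam, 1973; Yang and Barron, 1999; Birgé, 2006). The usual passage to (1) multiplies a Hellinger bound by $\log\sup(\hat q/p)$, and this factor is infinite for basic classes. Recent work without ratio bounds concerns the forward direction. Compton et al. (2026) found the optimal forward rates for arbitrary dictionaries. Ashtiani et al. (2020) proved that Gaussian mixtures are not learnable in forward KL, and explicitly set the other direction aside. This leaves the following question.

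> *Which classes of distributions can be learned from samples in reverse KL divergence, and at what cost?*

We answer the first part for every class, and the second for the four families in Table 1, up to the gaps shown there.

**Table 1.** Sample complexity for loss $\epsilon$ at constant confidence. The first two rows are worst cases over the dictionary. The $k^2$ term in the last lower bound requires $k$ and $d$ to be at least polylogarithmic.

| Class | Squared Hellinger | Forward KL | Reverse KL, upper (this work) | Reverse KL, lower (this work) |
|---|---|---|---|---|
| $M$ densities | $\epsilon^{-1}\log M$ | $\epsilon^{-1}\log M$ | $M/\epsilon$ | $M/\epsilon$ |
| Mixtures of $M$ known densities | $M/\epsilon$ | $M/\epsilon$ | $M^2/\epsilon$ | $M^2/(\epsilon\log M)$ |
| $\beta$-Hölder on $[0,1]^d$ | $\epsilon^{-1-1/\beta}$ ($d=1$) | – | $\epsilon^{-1-d/\beta}\log\frac1\epsilon$ | $\epsilon^{-1-d/\beta}\log\frac1\epsilon$ |
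| $k\ge2$ Gaussians in $\mathbb R^d$ | $\tilde\Theta(kd^2/\epsilon)$ | $\infty$ | $\tilde O(k^3d^2/\epsilon)$ | $\tilde\Omega((kd^2+k^2)/\epsilon)$ |

### 1.1 Contributions

- For densities in an $M$-dimensional linear space, we subtract a bonus from a pilot estimate and obtain reverse KL loss $O(M^2/n)$, with no condition on supports or ratios. A coupling argument shows that the quadratic dependence is necessary up to $\log M$, even for mixtures.
- Applying the same estimator cube by cube gives the exact minimax rate for Hölder densities of every smoothness and dimension.
- We characterize reverse-KL learnability of arbitrary classes through one modulus, and bound the sample complexity from both sides in terms of it.
- We show that deleting the light components of a fitted Gaussian mixture turns a Hellinger guarantee into a reverse-KL guarantee. The loss factor does not depend on the dimension or on the range of the parameters.

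### 1.2 Key Related Work

**Pessimism.** Our starting point is the analysis of offline KL-regularized bandits by Zhao et al. (2026). They observed that when the estimation error has one sign, the reverse KL is bounded by the *squared* error under the *target* distribution. Their learner observes rewards, which are noisy log-density values, and ours sees only samples. Conservative predictions also appear in learning from positive examples (Natarajan, 1987) and in imitation learning (Cohen et al., 2022). Vyas et al. (2023) combine two generative models by a minimum or a geometric mean. Hanneke et al. (2018) avoid invalid outputs with the help of a validity oracle.

**Guarantees in reverse KL.** Such guarantees are known for particular models, including multinomials (Agrawal, 2020), univariate log-concave densities (Kim et al., 2018) and probabilistic circuits (Leland and Choi, 2026). Liu et al. (2026) study reverse-KL policy distillation, where the offline learner also receives teacher probabilities. We know of no earlier characterization of learnability from samples alone, and no earlier reverse-KL rates for the classes in Table 1.

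**Notation.** Densities are taken with respect to a $\sigma$-finite measure on a countably generated space. For nonnegative functions $u$ and $v$, let $h^2(u,v)=\int(\sqrt u-\sqrt v)^2$. Note that $h^2(u,v)\le\|u-v\|_1$. Define

$$\phi(a,b)=a\log(a/b)-a+b,\qquad D(u\|v)=\int\phi(u,v),$$

with $\phi(0,b)=b$, and $\phi(a,0)=\infty$ for $a>0$. Then $\phi\ge0$, and $D=\mathsf{KL}$ on probability densities. We write $u(A)=\int_Au$. In particular,

$$\mathsf{KL}(q\|p)\ge p(\{q=0\}).\tag{2}$$

The constants $c$ and $C$, and those hidden in $\lesssim$, may change between lines. They are absolute, except that they may depend on $(\beta,d,L)$ for Hölder classes. A tilde hides logarithmic factors.

## 2 Classes with Linear Structure

### 2.1 Problem Setup

A learner knows a class $\mathcal P$ of densities and receives $n\ge1$ independent samples from an unknown $p\in\mathcal P$. It may be randomized. It outputs a density $\hat q$, jointly measurable in all arguments, which need not lie in $\mathcal P$.

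**Definition 2.1.** Let $n_{\mathsf{KL}}(\epsilon,\delta)$ be the least $n$ for which some learner achieves $\mathsf{KL}(\hat q\|p)\le\epsilon$ with probability at least $1-\delta$, for every $p\in\mathcal P$. Define $n_{\mathsf H}(\epsilon,\delta)$ in the same way with the loss $h^2$. We omit $\delta$ when it equals $1/8$. The class is *learnable* under a loss if the corresponding quantity is finite for all $\epsilon,\delta>0$.

In this section, $\mathcal F$ is a linear space of integrable functions of dimension at most $M$, and $\mathcal P_{\mathcal F}$ is the set of densities in it. We fix a basis, so that its elements are defined pointwise. The main example is the span of a dictionary of $M$ densities, for which $\mathcal P_{\mathcal F}$ contains all their mixtures.

### 2.2 Algorithm

For a density $\bar p\in\mathcal P_{\mathcal F}$ and a radius $r>0$, define

$$\mathcal K=\Big\{f\in\mathcal F:\int\frac{f^2}{\bar p+|f|}\le4r\Big\},\qquad\Gamma(x)=\sup_{f\in\mathcal K}|f(x)|,\tag{3}$$

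where $0/0=0$. The set $\mathcal K$ contains the plausible estimation errors. The bonus $\Gamma(x)$ is the largest of them at $x$.

> **Algorithm 1 (Pessimistic density estimation).**
> **Input:** space $\mathcal F$, $n$ samples, confidence level $\delta$.
> 1. Compute the Le Cam–Birgé estimate $\bar p\in\mathcal P_{\mathcal F}$ of Lemma C.1.
> 2. Set $r=C(M+\log(1/\delta))/n$ and $u=(\bar p-\Gamma)_+$, with $\Gamma$ from (3).
>
> **Output:** $\hat q=u/\int u$.

Here and below, the output is arbitrary if the normalizer is zero. The next lemma shows that $u$ is pessimistic and bounds the cost of the bonus.

**Lemma 2.2.** *If $g\in\mathcal P_{\mathcal F}$ and $h^2(g,\bar p)\le r$, then $g-\bar p\in\mathcal K$. Moreover, $u=(\bar p-\Gamma)_+$ satisfies $u\le g$ and $h^2(u,g)\le18Mr$.*

### 2.3 Theoretical Results

**Theorem 2.3.** *Let $\epsilon,\delta\in(0,1)$ and $p\in\mathcal P_{\mathcal F}$. If $n\ge CM(M+\log(1/\delta))/\epsilon$, then Algorithm 1 achieves $\mathsf{KL}(\hat q\|p)\le\epsilon$ with probability at least $1-\delta$.*

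The class has only $M$ parameters, but no learner can avoid the second factor of $M$ by more than a logarithm.

**Theorem 2.4.** *For every sufficiently large $M$ and every $\epsilon\le1/10$, there is a dictionary of at most $M$ distributions whose class of mixtures satisfies*
$$n_{\mathsf{KL}}(\epsilon,1/2)\ge\frac{cM^2}{\epsilon\log M}.$$

Smooth densities are locally close to a linear space. Let $\mathcal H(\beta,L)$ consist of the densities on $[0,1]^d$ whose derivatives of order at most $\lceil\beta\rceil-1$ are bounded by $L$, and whose top-order derivatives are $(\beta-\lceil\beta\rceil+1)$-Hölder with constant $L$. These densities may vanish.

**Theorem 2.5.** *Fix $\beta>0$, $d\ge1$ and $L\ge L_0(\beta,d)$. Let $\epsilon_n=(\log n/n)^{\beta/(\beta+d)}$. For all large $n$:*

*(a) Some learner achieves $\mathsf{KL}(\hat q\|p)\le C\epsilon_n$ with probability at least $1-1/n$, for every $p\in\mathcal H(\beta,L)$.*

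*(b) Every learner has $\mathsf{KL}(\hat q\|p)\ge c\epsilon_n$ with probability at least $1/2$, for some $p\in\mathcal H(\beta,L)$.*

**Remark 2.6.** Birgé (1986) observed that small densities slow down Hellinger estimation, which explains the exponent. The logarithm has another cause: the learner must avoid the zeros of $p$ in polynomially many regions at once.

### 2.4 Proof Overview of Theorems 2.3 and 2.4

Suppose that $u\le p$, and let $Z=\int u$. The immediate bound is $\mathsf{KL}(u/Z\|p)\le\log(1/Z)$. It is linear in the bonus and gives only the rate $n^{-1/2}$.

In our notation, the argument of Zhao et al. (2026) gives the quadratic bound $\mathsf{KL}(u/Z\|p)\le\mathbb E_p[\Delta^2]$, where $\Delta=\log(u/p)\le0$. Our $u$ must sometimes vanish where $p$ does not, so we need a form that allows $\Delta=-\infty$.

**Lemma 2.7.** *For all $a,b\ge0$,*
$$(\sqrt a-\sqrt b)^2\le\phi(a,b)\le\big(2+\log_+(a/b)\big)(\sqrt a-\sqrt b)^2.\tag{4}$$
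*If $p$ is a density, $u\ge0$ and $D(u\|p)\le1/4$, then $\mathsf{KL}(u/\!\int\! u\,\|\,p)\le4D(u\|p)$. In particular, if $u\le p$ and $h^2(u,p)\le1/8$, then*
$$\mathsf{KL}\big(u/{\textstyle\int}u\,\big\|\,p\big)\le8h^2(u,p)=8\,\mathbb E_p\big[(1-e^{\Delta/2})^2\big].\tag{5}$$

Inequalities such as (4) are classical (Birgé and Massart, 1998). Pessimism removes the logarithmic term from them.

It remains to bound the squared bonus. In the bandit problem, this step requires a concentrability assumption. Here the corresponding coefficient is always $O(M)$. We prove this with a leverage computation whose weight $1/(\bar p+\Gamma)$ involves the bonus itself, in the spirit of Lewis weights (Cohen and Peng, 2015).

For Theorem 2.4, we construct a random point that is uniform and independent of the data, but is a zero of the true density with high probability. An estimate with large support contains this point and has infinite loss. An estimate with small support has large loss by (2).

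## 3 General Classes and Gaussian Mixtures

### 3.1 Problem Setup

Now let $\mathcal P$ be an arbitrary class of densities. The right substitute for a pointwise minimum of plausible densities turns out to be their geometric mean.

**Definition 3.1.** For a nonempty set $B$ of densities, let
$$\mathsf R(B)=\sup\Big\{-\log\int\prod_{i=1}^mp_i^{\lambda_i}\;:\;m\ge1,\ p_i\in B,\ \lambda_i>0,\ \sum_i\lambda_i=1\Big\}.$$
The *modulus* $\omega(r)$ of $\mathcal P$ is the supremum of $\mathsf R(B)$ over all $B\subseteq\mathcal P$ whose members satisfy $h^2\le r$ pairwise.

For finite $B$, $\mathsf R(B)$ is the multivariate Chernoff divergence (Mishra et al., 2024). Localizing in Hellinger distance follows Donoho and Liu (1991). Their modulus involves two densities, whereas $m$ must be unrestricted here.

### 3.2 Algorithm and Main Results

The following identity is an instance of standard minimax duality.

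**Lemma 3.2.** $\mathsf R(B)=\min_q\sup_{p\in B}\mathsf{KL}(q\|p)$.

The general learner builds a Hellinger confidence ball $B\subseteq\mathcal P$ and outputs the minimizer in Lemma 3.2. It succeeds on every class on which any learner succeeds.

**Theorem 3.3.** *For every class $\mathcal P$:*

*(a) If $\epsilon\le1/16$ and $n=n_{\mathsf{KL}}(\epsilon)<\infty$, then $\omega(1/(64n))\le16\epsilon$.*

*(b) If $\omega(r)\le\epsilon$, then $n_{\mathsf{KL}}(\epsilon,\delta)\le n_{\mathsf H}(r/36,\delta)$.*

*Consequently, $\mathcal P$ is learnable in reverse KL if and only if it is learnable in Hellinger distance and $\lim_{r\downarrow0}\omega(r)=0$.*

**Remark 3.4.** With $r_\epsilon=\sup\{r:\omega(r)\le\epsilon\}$, the theorem gives
$$\max\{n_{\mathsf H}(\epsilon),\,1/(64r_{16\epsilon})\}\le n_{\mathsf{KL}}(\epsilon)\le n_{\mathsf H}(r_\epsilon/37).$$
Both ends occur. The class of all distributions on $M$ points attains the left end, $\Theta(M/\epsilon)$, through the empirical distribution. For the class in Theorem 2.4, the results of Section 2 give $r_\epsilon\gtrsim\epsilon/M$ and $n_{\mathsf H}(r)\lesssim M/r$. That class therefore attains the right end up to $\log M$.

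For finite classes, the dependence on the class size is exponentially worse than under Hellinger loss.

**Theorem 3.5.** *For $M\ge2$ and $\epsilon\le1/20$, the largest value of $n_{\mathsf{KL}}(\epsilon)$ over classes of $M$ densities is $\Theta(M/\epsilon)$.*

Let $\mathcal G_{k,d}$ be the class of mixtures of at most $k$ nondegenerate Gaussians on $\mathbb R^d$. There is no restriction on weights, means or covariances. A Hellinger guarantee is insufficient here, because one light, distant component can make (1) arbitrarily large. Removing light components is all the pessimism that is needed.

> **Algorithm 2 (Pruned Gaussian mixture).**
> 1. Compute the estimate $\bar p=\sum_iw_iN_i\in\mathcal G_{k,d}$ and the radius $r$ of Lemma C.2.
> 2. Set $u=\sum_{i:\,w_i\ge8r}w_iN_i$.
>
> **Output:** $\hat q=u/\int u\in\mathcal G_{k,d}$.

**Theorem 3.6.** *For $r\le1/10$ and all $p,\bar p\in\mathcal G_{k,d}$ with $h^2(p,\bar p)\le r$, the pruned mixture satisfies*
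$$D(u\|p)\le Ck^2r\log^2(k/r).$$
*Hence, for $\epsilon\le1$, Algorithm 2 achieves loss at most $\epsilon$ with probability at least $1-\delta$ from $\tilde O\big(k^2(kd^2+\log(1/\delta))/\epsilon\big)$ samples.*

Gaussian mixtures have no zeros, yet reverse KL is still polynomially harder than Hellinger loss for them.

**Theorem 3.7.** *For $\epsilon\le c$, the class $\mathcal G_{k,d}$ has $n_{\mathsf{KL}}(\epsilon)=\tilde\Omega(kd^2/\epsilon)$. Moreover, let $\ell=\log(k/\epsilon)$. If $k\ge C\ell^2$ and $d\ge C\ell^3$, then $n_{\mathsf{KL}}(\epsilon)\ge ck^2/(\epsilon\ell^3)$.*

### 3.3 Proof Overview of Theorems 3.3 and 3.6

A learner cannot distinguish densities at squared Hellinger distance $c/n$. Its output is therefore good for each of them with constant probability, though possibly never for all of them together. We take the pointwise median of its random output, a device also used in robust kernel estimation (Humbert et al., 2022). This single function is good for all of them, however many there are.

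For Theorem 3.6, the region where $u\le4p$ is handled by (4). The remaining region has mass $O(r)$ under $\bar p$, and we must bound how small $p$ can be there. Each retained component overlaps some true component on a $1/(4k)$ fraction of its mass. Their log-ratio is a quadratic polynomial, so anti-concentration bounds its size by $\tilde O(k^2)$ in every dimension.

## 4 Conclusion and Future Work

One-sided errors give fast rates in reverse KL even when only samples are observed and density ratios are unbounded. Together with Hellinger learnability, the modulus $\omega$ decides whether a class can be learned at all.

Two quantitative gaps remain: a factor $\log M$ for mixtures of known densities, and the joint dependence on $k$ and $d$ for Gaussian mixtures. Our results assume a well-specified class, and the pilot estimators are not computationally efficient.

## A Missing Proofs from Section 2

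### A.1 Proof of Lemma 2.7

The cases with $ab=0$ are immediate. By homogeneity, take $b=1$ and $a=s^2$, so that $\phi=2s^2\log s-s^2+1$. The lower bound in (4) follows from $\log s\ge1-1/s$.

For $s\le1$, the function $2(1-s)^2-\phi$ vanishes at $1$ and has derivative $4(s-1-s\log s)\le0$. It is therefore nonnegative. For $s\ge1$, consider
$$(2+2\log s)(s-1)^2-\phi=3s^2-4s+1-(4s-2)\log s.$$
This function and its derivative vanish at $1$, and its second derivative is $6-4/s-2/s^2\ge0$. This proves (4).

Let $Z=\int u$. If $D(u\|p)\le1/4$, then $|\sqrt Z-1|\le h(u,p)\le1/2$, so $Z\ge1/4$. The second claim follows from the identity
$$D(u\|p)=Z\,\mathsf{KL}(u/Z\|p)+\phi(Z,1).$$
When $u\le p$, (4) gives $D(u\|p)\le2h^2(u,p)$, which proves (5). ∎

### A.2 Proof of Lemma 2.2

Let $f=g-\bar p$. Since $(\sqrt g+\sqrt{\bar p})^2\le2(g+\bar p)\le4(\bar p+|f|)$, we have
$$\frac{f^2}{\bar p+|f|}\le4(\sqrt g-\sqrt{\bar p})^2.$$
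Thus $f\in\mathcal K$. It follows that $g\ge\bar p-\Gamma$, and hence $g\ge u$.

By Cauchy–Schwarz, every $f\in\mathcal K$ satisfies $\|f\|_1^2\le4r(1+\|f\|_1)$. So $\mathcal K$ is bounded, and $\Gamma$ is finite and measurable. The set $\mathcal K$ also contains the $L^1$ ball of radius $4r$ in $\mathcal F$. Define
$$\langle f,f'\rangle=\int\frac{ff'}{\bar p+\Gamma}.$$
For $f\in\mathcal K$ we have $|f|\le\Gamma$, so $\langle f,f\rangle\le4r$. Since $\mathcal K$ spans $\mathcal F$, this is a finite inner product on $\mathcal F$.

Let $(e_j)$ be an orthonormal basis. Cauchy–Schwarz gives $f(x)^2\le4r\sum_je_j(x)^2$ for all $f\in\mathcal K$. Taking the supremum over $f$ and integrating against $1/(\bar p+\Gamma)$ yields
$$\int\frac{\Gamma^2}{\bar p+\Gamma}\le4Mr.$$
Pointwise,
$$(\sqrt{\bar p}-\sqrt u)^2\le\frac{(\bar p-u)^2}{\bar p}=\frac{\min(\Gamma,\bar p)^2}{\bar p}\le\frac{2\Gamma^2}{\bar p+\Gamma}.$$
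Hence $h^2(u,\bar p)\le8Mr$, and $h^2(u,g)\le2(8M+1)r\le18Mr$. ∎

### A.3 Proof of Theorem 2.3

We first check the hypothesis of Lemma C.1. For mixtures, a local entropy bound of this kind is due to Compton et al. (2026). We give a proof for linear spaces.

**Lemma A.1.** *Every Hellinger ball in $\mathcal P_{\mathcal F}$ is covered by $C^M$ balls of half the radius.*

*Proof.* Consider the ball $\{g:h^2(g,\bar p)\le r\}$. By Lemma 2.2, it lies in $\bar p+\mathcal K$. The set $\mathcal K$ is a symmetric convex body, because $t\mapsto t^2/(b+|t|)$ is even and convex for every $b\ge0$.

Let $\eta=1/96$. A volume argument splits the ball into $C^M$ pieces such that any $g,g'$ in the same piece satisfy $g-g'=\eta f$ with $f\in\mathcal K$. For such a pair,
$$(\sqrt g-\sqrt{g'})^2\le\frac{\eta^2f^2}{\max(g,\eta|f|)}\le\eta\min(f^2/g,|f|).$$
Where $g\ge\bar p/2$, the minimum is at most $3f^2/(\bar p+|f|)$. Elsewhere it is at most $|f|\le\bar p+2f^2/(\bar p+|f|)$. Also,
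$$\bar p(\{g<\bar p/2\})\le(1-2^{-1/2})^{-2}r\le12r.$$
Therefore $h^2(g,g')\le24\eta r=r/4$. ∎

By Lemmas A.1 and C.1, we have $h^2(\bar p,p)\le r$ with probability at least $1-\delta$. Lemma 2.2 then gives $u\le p$ and $h^2(u,p)\le18Mr$. The assumed sample size makes $18Mr\le\epsilon/8$, and (5) completes the proof. ∎

### A.4 Proof of Theorem 2.4

**Construction.** Let $m=\lfloor M/3\rfloor$ and $\eta=10\epsilon$. The domain is $\{*\}\cup[3]^m$. The dictionary is
$$f_{j,a}=(1-\eta)\delta_*+\eta\,\mathrm{Unif}\{x:x_j=a\},\qquad j\in[m],\ a\in[3].$$
For $v\in[3]^m$, let $A(x,v)=\#\{j:x_j=v_j\}$ and
$$p_v=\frac1m\sum_jf_{j,v_j}=(1-\eta)\delta_*+\eta P_v,\qquad P_v(x)=3^{-m}\,\frac{3A(x,v)}m.$$
If $U$ is uniform on $[3]^m$, then $\chi^2(P_v\|U)=2/m$. So $\mathsf{TV}(P_v,U)\le1/10$ for $m\ge50$.

Draw $v$ uniformly. Let $N=\lfloor c_0m^2/\log m\rfloor$, and suppose $n\le N/(100\epsilon)$. By Markov's inequality, at most $N$ samples differ from $*$, except with probability $1/10$. At this cost in probability, we may assume that the learner's output is a function of $Y\sim P_v^{\otimes N}$ and independent randomness.

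**No coordinate is identified.** Let $v'$ differ from $v$ in one coordinate, and let $G=\{x:A(x,v)\ge m/6\}$. Under $P_v$, the count $A(x,v)$ has law $1+\mathrm{Bin}(m-1,1/3)$. Also, $|A(x,v)-A(x,v')|\le1$. Hence both $P_v(G^c)$ and $P_{v'}(G^c)$ are at most $e^{-cm}$.

Set $\xi=(P_{v'}/P_v-1)\mathbf 1_G$. Then $|\xi|\le6/m$ and $|\mathbb E_v\xi|=|P_{v'}(G)-P_v(G)|\le e^{-cm}$. For large $m$, this gives
$$|\log(1+\xi)|\le12/m,\qquad|\mathbb E_v\log(1+\xi)|\le37/m^2.$$
By Hoeffding's inequality, the log-likelihood ratio of $v'$ to $v$ on $Y$ lies in $[-1/3,1/3]$, except with probability $2e^{-cm^2/N}+Ne^{-cm}$. For small $c_0$, this is at most $m^{-2}/2$.

Apply this to both alternatives at coordinate $j$. With probability at least $1-m^{-2}$, the three likelihoods are within a factor $e^{2/3}<2$ of each other. In that case,
$$\max_a\Pr(v_j=a\mid v_{-j},Y)\le1/2.$$
Now average over $v_{>j}$, and apply Markov's inequality to the conditional probability of the exceptional event. This shows that
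$$\max_a\Pr(v_j=a\mid v_{<j},Y)\le2/3\tag{6}$$
with probability at least $1-6m^{-2}$. Thus (6) holds for all $j$ with probability at least $1-6/m$.

**A zero that is independent of the data.** By Hall's theorem, a distribution on $[3]$ with all masses at most $2/3$ can be coupled with the uniform distribution so that the two values always differ.

Given $Y$, generate pairs $(v_j,z_j)$ in order. The marginals of each pair are the law of $v_j$ given $(v_{<j},Y)$ and the uniform law. Use the coupling above when (6) holds, and the independent coupling otherwise.

The pair $(v,Y)$ has its original law. Each $z_j$ is uniform given the past, so $z$ has law $U$ and is independent of $Y$ and of the learner's randomness. With probability at least $1-6/m$, we have $A(z,v)=0$, and therefore $p_v(z)=0$.

**Conclusion.** Let $S=\{x\in[3]^m:\hat q(x)=0\}$. Suppose that the loss is at most $\epsilon$. Then (2) gives $P_v(S)\le1/10$, so $U(S)\le1/5$. If also $p_v(z)=0$, then finiteness of the loss forces $z\in S$.

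By independence, $\Pr(z\in S,\ U(S)\le1/5)\le1/5$. The success probability, averaged over $v$, is therefore at most $1/10+6/m+1/5<1/2$. ∎

### A.5 Proof of Theorem 2.5

**Part (a).** Partition $[0,1]^d$ into cubes of side $b\asymp(\log n/n)^{1/(\beta+d)}$, and fix a cube $I$. By Taylor's theorem, there is a polynomial $g$ of degree less than $\beta$ with $p\le g\le p+a$ on $I$, where $a=Cb^\beta$.

Collapse the complement of $I$ to one atom. Let $\mathcal F$ be spanned by the indicator of this atom and the polynomials of degree less than $\beta$ on $I$. Its dimension is $O(1)$. For large $n$ we have $\int_Ig\le1$, so $g$ extends to a member of $\mathcal P_{\mathcal F}$. Its $L^1$ distance from the collapsed $p$ is at most $2ab^d\lesssim\log n/n$.

Lemmas A.1 and C.1 give an estimate $\bar p$ with $h^2(\bar p,g)\le r:=C\log n/n$, with probability at least $1-n^{-2}$. Lemma 2.2 then gives a function $u_I\le g$, computed from $\bar p$ and $r$, with $h^2(u_I,g)\lesssim r$.

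Define $u=(u_I-a)_+$ on $I$. Then $u\le p$ on $I$, and
$$\int_I(\sqrt u-\sqrt p)^2\le3\big(ab^d+h^2(u_I,g)+ab^d\big)\lesssim r.$$
With probability at least $1-1/n$, this holds on all $b^{-d}\le n$ cubes. Then $u\le p$ everywhere and $h^2(u,p)\lesssim b^{-d}r\asymp\epsilon_n$. Now apply (5).

**Part (b): construction.** Choose $b$ so that $\lambda:=nb^{\beta+d}=c_0\log n$. Put $a=b^\beta$, $\rho=1/\lceil\log^2n\rceil$ and $s=\lceil\beta\rceil+1$.

Fix a smooth cutoff $\chi$ with values in $[0,1]$ that equals $1$ on $[-1,1]^d$ and is supported in $(-2,2)^d$. Fix also a smooth density $\zeta$ supported in $(2,3)^d$. Define
$$\psi(y)=\chi(y)\Big[\Big(\frac{(|y|^2-d\rho^2)_+}{4d}\Big)^s-1\Big]+c_\rho\zeta(y),$$
where $c_\rho\ge0$ is chosen so that $\int\psi=0$. Uniformly in $\rho$, the function $\psi$ has bounded derivatives up to order $\lceil\beta\rceil$, and $0\le1+\psi\le C$. Moreover, $1+\psi$ vanishes on $[-\rho/2,\rho/2]^d$, and
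$$1+\psi(y)\ge\min\{1,(|y|^2/(8d))^s\}\quad\text{when }|y|^2\ge2d\rho^2.\tag{7}$$

Place $J\asymp b^{-d}$ disjoint cells $z_j+b[-2,4]^d$ in $[0,1/2]^d$. Divide each core $z_j+b[0,1]^d$ into $R=\rho^{-d}$ equal cubes, which we call pixels. Independently for each $j$, let $\theta_j$ be the center of a uniformly chosen pixel in core $j$.

Let $f_0$ be a fixed smooth density that vanishes on $[0,1/2]^d$, and set
$$p_\theta(x)=(1-a)f_0(x)+a+a\sum_j\psi\big((x-\theta_j)/b\big).$$
This density belongs to $\mathcal H(\beta,L_0)$ for some $L_0(\beta,d)$. It vanishes on every chosen pixel.

**Part (b): the posterior.** The likelihood factors over cells, so the $\theta_j$ remain independent given the samples $X_i$. The posterior weight of a center $t$ in cell $j$ is proportional to
$$\Lambda_j(t)=\prod_i\big(1+\psi((X_i-t)/b)\big).$$
Fix $j$ and $t$. The density in the cell is at most $Ca$, which has three consequences:

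- The expected number of samples within distance $\sqrt{2d}\,\rho b$ of $t$ is $O(\lambda\rho^d)=o(1)$.
- The expected number of samples in the cell is $O(\lambda)$.
- Over samples beyond that distance, the expected sum of $\log_+\big(1/(1+\psi((X_i-t)/b))\big)$ is $O(\lambda)$. This follows from (7) and the local integrability of $\log|y|$.

By Markov's inequality, with probability at least $0.99$ we have both $\Lambda_j(t)\ge e^{-C\lambda}$ and $\max_{t'}\Lambda_j(t')\le e^{C\lambda}$. For small $c_0$, the posterior probability of $t$ is then at least $J^{-1/2}/R$.

Call a pixel *plausible* if its posterior probability is at least $J^{-1/2}/R$. By Markov's inequality again, with probability at least $0.9$, at least $90\%$ of all pixels are plausible. Condition on such data and on the learner's randomness.

**Part (b): conclusion.** Suppose that $\hat q$ gives positive mass to at least $JR/10$ plausible pixels. By posterior independence, it avoids all chosen pixels with probability at most $e^{-\sqrt J/10}$. If it does not avoid them, its loss is infinite.

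Otherwise, $\hat q$ vanishes almost everywhere on at least $80\%$ of the pixels. For every $\theta$, at least half of the pixels in core $j$ lie at distance at least $b/8$ from $\theta_j$. By (7), $p_\theta\ge ca$ on these pixels. Then (2) gives a loss of at least $0.3\,Jb^d\,ca\gtrsim\epsilon_n$.

The loss is thus at least $c\epsilon_n$ with probability $0.9-o(1)$ on average over $\theta$, which proves the claim. ∎

## B Missing Proofs from Section 3

### B.1 Proof of Lemma 3.2

Let $g=\prod_ip_i^{\lambda_i}$ and $Z=\int g$. If $Z>0$, then every density $q$ satisfies
$$\sum_i\lambda_i\mathsf{KL}(q\|p_i)=\mathsf{KL}(q\|g/Z)-\log Z.\tag{8}$$
If $Z=0$, the left side is infinite. Thus $\sup_{p\in B}\mathsf{KL}(q\|p)\ge\mathsf R(B)$ for every $q$.

For the converse, assume $\mathsf R:=\mathsf R(B)<\infty$. Fix $p_1,\dots,p_m\in B$ and $\eta>0$. Let $S\subseteq\mathbb R_+^m$ consist of the vectors that dominate $(\mathsf{KL}(q\|p_i))_i$ for some density $q$. This set is convex, and it is nonempty by (8).

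Suppose that $S$ misses $(-\infty,\mathsf R+\eta)^m$. Separation then gives a probability vector $\lambda$ with $\langle\lambda,y\rangle\ge\mathsf R+\eta$ on $S$. Mixing $\lambda$ with a small amount of the uniform vector gives a strictly positive $\lambda'$ with $\inf_S\langle\lambda',y\rangle>\mathsf R$. This contradicts (8) for the weights $\lambda'$ at $q=g/Z$.

Hence the sets $\{q:\mathsf{KL}(q\|p)\le\mathsf R+\eta\}$, indexed by $p\in B$ and $\eta>0$, have the finite intersection property. Each is convex and closed in $L^1$, and its ratios $q/p$ are uniformly integrable under $p$. Each is therefore weakly compact. A point in their common intersection is the required minimizer. ∎

### B.2 Proof of Theorem 3.3

**Part (a).** Let $p_1,\dots,p_m\in\mathcal P$ satisfy $h^2\le1/(64n)$ pairwise. Then
$$\mathsf{TV}(p_1^{\otimes n},p_i^{\otimes n})\le\sqrt n\,h(p_1,p_i)\le1/8.$$
Run the learner on samples from $p_1$. Each event $E_i=\{\mathsf{KL}(\hat q\|p_i)\le\epsilon\}$ has probability at least $3/4$.

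Let $u(x)$ be the smallest median of the random variable $\hat q(x)$. The function $\phi(\cdot,b)$ is nonincreasing below $b$ and nondecreasing above $b$. So for each $x$ and $i$, the inequality
$$\phi(\hat q(x),p_i(x))\ge\phi(u(x),p_i(x))$$
holds with probability at least $1/2$. It holds together with $E_i$ with probability at least $1/4$. By Tonelli's theorem,
$$D(u\|p_i)\le4\,\mathbb E\big[\mathbf 1_{E_i}\mathsf{KL}(\hat q\|p_i)\big]\le4\epsilon.$$
Lemma 2.7 gives $\mathsf{KL}(u/\!\int\! u\,\|\,p_i)\le16\epsilon$ for every $i$. By Lemma 3.2, $\mathsf R(\{p_1,\dots,p_m\})\le16\epsilon$.

**Part (b).** Fix a countable Hellinger-dense subset of $\mathcal P$. Run a Hellinger learner to obtain $\tilde p$ with $h(\tilde p,p)\le\sqrt r/6$, with probability at least $1-\delta$. On this event, some element of the subset is within $\sqrt r/3$ of $\tilde p$. Let $\bar p$ be the first such element.

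The set $B=\{g\in\mathcal P:h(g,\bar p)\le\sqrt r/2\}$ contains $p$, and its members satisfy $h^2\le r$ pairwise. The minimizer in Lemma 3.2 therefore has loss at most $\omega(r)\le\epsilon$. There are countably many possible sets $B$, so this learner is measurable.

The characterization follows from (a), (b), the monotonicity of $\omega$, and $h^2\le\mathsf{KL}$. ∎

### B.3 Proof of Theorem 3.5

**Upper bound.** Let $\mathcal P=\{p_1,\dots,p_M\}$ and $p=p_{j^*}$. Use two batches of $n$ samples. By Lemma C.1, the first batch gives $\bar p$ with $h^2(\bar p,p)\le r:=C\log M/n$, with probability at least $0.99$.

Set $\Lambda=400nr\ge4$ and $T_j=\{p_j<\bar p/\Lambda\}$. Let $V$ be the union of those $T_j$ that contain no point of the second batch. Put $u=\bar p\,\mathbf 1_{V^c}$.

We have $\bar p(T_{j^*})\le4r$, so $p(T_{j^*})\le4r/\Lambda=1/(100n)$. With probability at least $0.99$, it follows that $T_{j^*}\subseteq V$, and hence $u\le\Lambda p$.

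The set $V$ contains no point of the second batch and is one of at most $2^M$ unions. A union bound gives $p(V)\le(M+5)/n$ with probability at least $0.99$. By (4),
$$D(u\|p)\le p(V)+(2+\log\Lambda)r\lesssim M/n.$$
Now apply Lemma 2.7.

**Lower bound.** We use complements of singletons, as in learning from positive examples. Let $t=17\epsilon/(M-1)$. On $\{0,1,\dots,M\}$, let $p_j$ give mass $1-17\epsilon$ to $0$, mass $0$ to $j$, and mass $t$ to every other point.

These $M$ distributions satisfy $h^2=2t$ pairwise. Their geometric mean has mass $1-17\epsilon$, so $\omega(2t)>16\epsilon$. Theorem 3.3(a) gives $n_{\mathsf{KL}}(\epsilon)>1/(128t)\gtrsim M/\epsilon$. ∎

### B.4 Proof of Theorem 3.6

Write $p=\sum_j\pi_jG_j$ with Gaussian densities $G_j$. Let $\ell=\log(k/r)\ge2$ and $W=\{p<\bar p/4\}$. On $W$ we have $(\sqrt{\bar p}-\sqrt p)^2\ge\bar p/4$, so $\bar p(W)\le4r$.

**Outside $W$.** Here $u\le4p$. Also, $h^2(u,\bar p)\le\|u-\bar p\|_1\le8kr$. By (4),
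$$\int_{W^c}\phi(u,p)\le4h^2(u,p)\lesssim kr.$$

**One retained component.** If $w_i\ge8r$, then $N_i(W)\le1/2$. Outside $W$ we have $p\ge2rN_i$, so at each such point some term $\pi_jG_j$ is at least $2rN_i/k$. By the pigeonhole principle, there is an index $j$ for which
$$Q_i:=\log\frac{N_i}{\pi_jG_j}$$
is at most $\ell$ with $N_i$-probability at least $1/(2k)$.

Since $\mathbb E_{N_i}e^{-Q_i}\le1$, the event $Q_i<-\ell$ has probability at most $r/k\le1/(4k)$. Hence
$$N_i(\{|Q_i|\le\ell\})\ge1/(4k).$$
The function $Q_i$ is a polynomial of degree at most two. Lemma C.3 gives $\|Q_i\|_{L^2(N_i)}\lesssim k^2\ell$, and then $\|Q_i\|_{L^\ell(N_i)}\lesssim k^2\ell^2$.

**Inside $W$.** In what follows, sums run over the retained components. The function $t\mapsto t\log(t/p)$ is convex and vanishes at zero, and $\sum_iw_i\le1$. Therefore
$$u\log(u/p)\le\sum_iw_iN_i\log(N_i/p)\le\sum_iw_iN_iQ_i.$$
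Apply Hölder's inequality to the measure $w_iN_i(x)\,dx$ on pairs $(i,x)$. This gives
$$\int_W\phi(u,p)\le p(W)+(4r)^{1-1/\ell}\max_i\|Q_i\|_{L^\ell(N_i)}\lesssim k^2r\ell^2,$$
where we used $r^{-1/\ell}\le e$.

Adding the two regions proves the first claim. The sample bound follows from Lemmas 2.7 and C.2. ∎

### B.5 Proof of Theorem 3.7

The first bound follows from Lemma C.4 and Pinsker's inequality.

For the second, let $\gamma_s$ be the $N(0,s^2)$ density and let $\bar\Phi$ be the standard normal tail. Set $r=C_0\epsilon\ell^3/k^2$, and define $T$ by $\bar\Phi(T)=r$. We choose the absolute constant $C_0\ge1$ first, and then take the constant $C$ in the theorem large. Thus $r$ is as small as we wish, and $1\le T^2\le2\log(1/r)\le4\ell$. We will use the fact that shifting $T$ by $O(1/T)$ changes $\bar\Phi(T)$ by a bounded factor.

**A mixture with a truncated tail.** Let $\Delta=4T/k$, $\sigma=T\Delta\le1/2$ and $\tau^2=1-\sigma^2$. By Poisson summation,
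$$\sum_{j\in\mathbb Z}\Delta\gamma_\tau(j\Delta)\gamma_\sigma(x-j\Delta)=\gamma_1(x)\sum_{j\in\mathbb Z}\Delta\gamma_{\sigma\tau}(j\Delta-\tau^2x)=\gamma_1(x)\big(1+O(e^{-\pi^2T^2})\big).$$
The relative error is $O(r)$. The terms with $|j\Delta|>T$ have total weight at most $2\bar\Phi(T-\Delta)\lesssim r$. Delete them and normalize. The result is a mixture $g$ of at most $k$ Gaussians with $\|g-\gamma_1\|_1\lesssim r$.

For a unit vector $v$, let $p_v\in\mathcal G_{k,d}$ be the product of $g$ along $v$ and the standard Gaussian on $v^\perp$. These densities satisfy $h^2\le C_1r$ pairwise, for an absolute constant $C_1$. With $H_v=\{x:\langle v,x\rangle\ge T+1/T\}$, we have
$$p_v(H_v)\le\exp\Big(-\frac1{2\sigma^2T^2}\Big)\le\exp\Big(-\frac{k^2}{2048\,\ell^3}\Big).\tag{9}$$

**Every common estimate charges some tail.** Suppose that $n_{\mathsf{KL}}(\epsilon)\le1/(64C_1r)$. By Theorem 3.3(a) and Lemma 3.2, some density $q$ satisfies $\mathsf{KL}(q\|p_v)\le16\epsilon$ for all $v$.

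For small $\epsilon$ and $r$, this $q$ is within total variation $1/4$ of the standard Gaussian. Hence $q(\{|x|\ge\sqrt d-2\})\ge1/4$.

Let $v$ be uniform on the sphere. A standard Gaussian vector has the law of $Rv$, where $R$ is independent of $v$ and $\Pr(R>\sqrt d+10T)\le e^{-50T^2}$. Since $d\ge C\ell^3$, we have
$$\frac{T+2/T}{\sqrt d+10T}\ge\frac{T+1/T}{\sqrt d-2}.$$
So every $x$ with $|x|\ge\sqrt d-2$ satisfies
$$\Pr_v(x\in H_v)\ge\bar\Phi(T+2/T)-e^{-50T^2}\gtrsim r.$$
Averaging over $x\sim q$ gives a direction $v$ with $q(H_v)\ge c_1r$, for an absolute constant $c_1$.

By the log-sum inequality, (9), and $k\ge C\ell^2$,
$$\mathsf{KL}(q\|p_v)\ge\phi\big(q(H_v),p_v(H_v)\big)\ge c_1r\Big(\frac{k^2}{2048\,\ell^3}-\log\frac e{c_1r}\Big)\ge\frac{c_1C_0}{4096}\,\epsilon.$$
For large $C_0$ this exceeds $16\epsilon$, a contradiction. Therefore $n_{\mathsf{KL}}(\epsilon)>1/(64C_1r)\gtrsim k^2/(\epsilon\ell^3)$. ∎

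## C Auxiliary Lemmas

**Lemma C.1** (Le Cam, 1973; Birgé, 2006). *Suppose that every Hellinger ball in a class $\mathcal Q$ of densities is covered by $e^V$ balls of half the radius, where $V\ge1$. Then there is an estimator $\bar p$, with values in a countable subset of $\mathcal Q$, such that for every density $p$, with probability at least $1-\delta$,*
$$h^2(\bar p,p)\le C\Big(\inf_{g\in\mathcal Q}h^2(g,p)+\frac{V+\log(1/\delta)}n\Big).$$

The next lemma is the bound of Lecestre (2023) for mixtures of VC-subgraph classes. Gaussian log-densities are quadratic, so Gaussian densities form such a class, of dimension $O(d^2)$.

**Lemma C.2.** *There is an estimator $\bar p\in\mathcal G_{k,d}$ such that for every $p\in\mathcal G_{k,d}$, with probability at least $1-\delta$,*
$$h^2(\bar p,p)\le r:=C\,\frac{kd^2\log(ekn)+\log(1/\delta)}n.$$

**Lemma C.3** (Carbery and Wright, 2001; Janson, 1997, Chapter 5). *Let $Q$ be a nonzero polynomial of degree at most two in a nondegenerate Gaussian vector of any dimension. For $t>0$ and $s\ge2$,*
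$$\Pr(|Q|\le t)\le C\sqrt{t/\|Q\|_2},\qquad\|Q\|_s\le(s-1)\|Q\|_2.$$

**Lemma C.4** (Ashtiani et al., 2020). *For sufficiently small $\alpha$, learning $\mathcal G_{k,d}$ to total variation distance $\alpha$ with probability at least $7/8$ requires $\tilde\Omega(kd^2/\alpha^2)$ samples.*
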